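# Bounds on the Worst-Case Gap to Zero-Delay Rate Distortion via Joint Quantizer and Prefix Code Design

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stavrou, Østergaard, Charalambous and Derpich bound the zero-delay rate distortion function (RDF) of a $p$-dimensional Gaussian autoregressive (AR) source by its nonanticipative RDF (NRDF) plus $\frac p2\log_2\frac{\pi e}{6}+1$ bits. For $p=1$ this is the familiar 1.254-bit gap. We ask how far it can be lowered. Our codes are instantaneous, share randomness, and may leave prearranged time slots empty. For stable or unstable AR sources of any finite order with nonsingular initial covariance, we reduce the gap to $\min\{0.473p,\ \frac p2\log_2\frac{\pi e}{6}+\frac12\}$ at every mean squared error (MSE) level. Measured from the Gaussian NRDF, this bound holds for every i.i.d. driving noise of finite variance. For scalar sources in that class, we show that memoryless sources are the worst case, and we construct an example with gap above $0.431$ bit. The best constant is thus known to within $0.042$ bit. For scalar Gaussian sources alone, it lies between $0.288$ and $0.473$. The one-bit term can therefore be halved in every dimension, but for $p=1$ it cannot be deleted.

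## I. Introduction

Real-time estimation and networked control require each source sample to be described by its own instantaneous codeword. The least average codeword length, $R^{\rm op}_{\rm ZD}(D)$, is rarely known. It is usually bracketed using the NRDF $R^{\rm na}(D)$, which is computable for Gaussian sources.

For vector Gaussian AR sources, the bracket given in [1] is

$$R^{\rm na}(D)\le R^{\rm op}_{\rm ZD}(D)\le R^{\rm na}(D)+p\kappa+1,\qquad \kappa\triangleq\tfrac12\log\tfrac{\pi e}{6}=0.2546\ldots \tag{1}$$

The term $p\kappa$ comes from subtractively dithered uniform scalar quantization (SDUSQ). The last bit comes from rounding codeword lengths to integers. The scalar constant $\kappa+1$ goes back to [2], [3], and both terms recur in later work [4], [5], [6]. Lattice quantizers lower the first term in higher dimensions [1], [7]. The strong functional representation lemma [8] gives a gap that grows with the rate instead, recently stated as $\log(R^{\rm na}+3.4)+2$ in [9]. We know of no published bound below $\kappa+1$ that covers all scalar Gaussian AR sources and all distortions. In the other direction, a loss of $\kappa$ is unavoidable for scalar sources at high resolution [10], [11].

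In this paper, we narrow the range for the best scalar Gaussian constant from $[\kappa,\kappa+1]$ to $[0.288,0.473]$. The upper bound in (1) depends only on second moments, and so does ours. We show by example that no scalar bound of that kind can have a constant below $0.431$. For vector sources, we replace the last term of (1) by $\frac12$. The upper bounds assume shared randomness, a nonsingular initial covariance, and the option of leaving a slot empty by prior agreement. For scalar Gaussian AR(1) sources, empty slots are unnecessary once $R^{\rm na}(D)\ge0.914$.

The main idea is to play codes against one another. A dithered quantizer with unary codewords is expensive only when certain absolute moments of its input are large. The same moments then make a code with two or three words cheap. A duality argument carries this one-step estimate through the prediction loop.

*Notation.* Logarithms are base 2, and $u_+=\max\{u,0\}$. Random variables are bold. For matrices, $|S|$ is the determinant and $\preceq$ is the positive semidefinite order.

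## II. Problem Statement

We consider the $\mathbb R^p$-valued source

$$\mathbf x_{t+1}=\sum_{j=1}^{s}A_j\mathbf x_{t-j+1}+B\mathbf w_t,\qquad t\ge0, \tag{2}$$

with arbitrary matrices $A_j$ and $B$. Its state is $\tilde{\mathbf x}_t=(\mathbf x_t,\dots,\mathbf x_{t-s+1})$, and $\tilde{\mathbf x}_0$ has mean zero and covariance $\Sigma_0\succ0$. The $\mathbf w_t$ are i.i.d., independent of $\tilde{\mathbf x}_0$, with mean zero and covariance $I$. The distributions are known to the code designer and need not be Gaussian.

The encoder and decoder share randomness independent of the source, as in the dithered scheme of [1]. At time $t$, the encoder sees $\mathbf x^t$ and sends a binary word of length $\mathbf l_t$, and the decoder outputs $\mathbf y_t$ at once. The codebook is prefix-free and is determined by the shared randomness and the earlier words. We define

$$R^{\rm op}_{\rm ZD}(D)\triangleq\inf\ \limsup_{n\to\infty}\frac1{n+1}\sum_{t=0}^n\mathbb E\,\mathbf l_t\quad\text{s.t.}\quad\limsup_{n\to\infty}\frac1{n+1}\sum_{t=0}^n\mathbb E\|\mathbf x_t-\mathbf y_t\|^2\le D .$$

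A codebook may consist of the empty word alone. Both ends then know beforehand that nothing is sent, so no information is carried by timing. If this is forbidden, the rate is at least one bit even when $R^{\rm na}(D)=0$. Corollary 2 addresses that convention.

## III. Preliminaries

In this section, we define the benchmark and the one-step problem to which the gap will be reduced.

**Definition 1** (Gaussian NRDF [1], [12]). Take the *Gaussian* source with the parameters of (2). Let $R^{\rm na}_{0,n}(D)$ be the infimum of $\frac1{n+1}I(\mathbf x^n;\mathbf y^n)$ over kernels $\mathbf P(dy_t|y^{t-1},x^t)$, $0\le t\le n$, with average MSE at most $D$. Put $R^{\rm na}(D)\triangleq\liminf_n R^{\rm na}_{0,n}(D)$.

A *one-shot code* for a random vector $\mathbf x$ consists of countably many reproduction points, integer lengths $l_j\ge0$ with $\sum_j2^{-l_j}\le1$, and an encoding map. As in [13], we score it by a Lagrangian cost and set

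$$J(\mathbf x)\triangleq\inf\ \mathbb E\{\mathbf l+\|\mathbf x-\mathbf y\|^2\}.$$

Drawing the code at random, independently of $\mathbf x$, cannot beat this infimum. The corresponding cost for the Gaussian RDF with variance $v$ is

$$\varphi(v)\triangleq\min_{0<\delta\le1}\Big\{\tfrac12\log\tfrac1\delta+v\delta\Big\}=\begin{cases}v,&v\le\theta,\\ \frac12\log\frac v\theta+\theta,&v\ge\theta,\end{cases}\qquad\theta\triangleq\frac1{2\ln2}. \tag{3}$$

For $v\ge\theta$, $\varphi(v)=\frac12\log v+0.956964\ldots$ The function $\varphi$ is concave, and both $\varphi(v)$ and $v-\varphi(v)$ are nondecreasing.

**Definition 2** (One-shot gap). Let

$$\Gamma\triangleq\sup_{\mathbf x}\{J(\mathbf x)-\varphi(\operatorname{Var}\mathbf x)\},\qquad c_r\triangleq\min\{r\Gamma,\ r\kappa+\tfrac12\},$$

where $\mathbf x$ ranges over real random variables of finite variance.

**Lemma 1** (Scalar one-shot bound). $\Gamma\le0.473$.

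*Proof.* See Appendix A.

**Lemma 2** (Vector one-shot bound). If $\mathbf x\in\mathbb R^r$ and $\mathbb E\mathbf x_i^2\le v_i$ for each $i$, then $J(\mathbf x)\le\sum_i\varphi(v_i)+c_r$.

*Proof.* See Appendix B.

## IV. Feedback Realization Scheme via Covariance Domination

The scheme of [1] reproduces the second moments of a Kalman filter exactly, because dither makes the quantization error independent of the input. Our codes lack this property. It is enough, however, to stay below the Kalman covariances.

**Lemma 3** (Covariance domination). Let $\mathbf k\in\mathbb R^d$ satisfy $\mathbb E\mathbf k\mathbf k^{\mathsf T}\preceq\Pi$. Let $0\prec\Pi'\preceq\Pi$ with $\operatorname{rank}(\Pi-\Pi')\le r\le d$. For every $\epsilon>0$, some random choice among finitely many one-shot codes gives a reproduction $\tilde{\mathbf k}$ with

$$\mathbb E(\mathbf k-\tilde{\mathbf k})(\mathbf k-\tilde{\mathbf k})^{\mathsf T}\preceq\Pi',\qquad\mathbb E\,\mathbf l\le\tfrac12\log\frac{|\Pi|}{|\Pi'|}+c_r+\epsilon .$$

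*Proof.* See Appendix C.

We describe the resulting loop for $s=1$, $A_1=A$, and a steady-state pair $0\prec\Pi'\preceq\Pi=A\Pi'A^{\mathsf T}+BB^{\mathsf T}$.

*Processing at the encoder.* The encoder forms $\mathbf k_t=\mathbf x_t-A\mathbf y_{t-1}$ and applies Lemma 3, using fresh shared randomness to select the code.

*Processing at the decoder.* The decoder outputs $\mathbf y_t=A\mathbf y_{t-1}+\tilde{\mathbf k}_t$.

Then $\mathbf k_{t+1}=A(\mathbf k_t-\tilde{\mathbf k}_t)+B\mathbf w_t$, so the condition $\mathbb E\mathbf k_t\mathbf k_t^{\mathsf T}\preceq\Pi$ propagates. A sufficiently fine description of $\mathbf x_0$ starts the recursion at finite cost.

## V. Bounds on the Gap to Zero-Delay RDF

In this section, we state the improved upper bound and then the examples that limit further improvement.

### A. Upper bound

**Theorem 1** (Upper bound). For every source (2) and every $D>0$,

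$$R^{\rm op}_{\rm ZD}(D)\le R^{\rm na}(D)+\min\{p\Gamma,\ p\kappa+\tfrac12\}.$$

*Proof.* See Appendix D.

**Corollary 1** (Bounds on zero-delay Gaussian RDF). If the source (2) is Gaussian, then

$$R^{\rm na}(D)\le R^{\rm op}_{\rm ZD}(D)\le R^{\rm na}(D)+\min\Big\{0.473\,p,\ \frac p2\log\frac{\pi e}6+\frac12\Big\}.$$

*Proof.* The left inequality is the standard converse [1], [3], which remains valid with shared randomness [6]. The right one combines Theorem 1 and Lemma 1. ∎

**Corollary 2** (No empty slots). Consider a scalar Gaussian AR(1) source with $\frac12\log(A^2+B^2/D)\ge0.914$. This quantity is then its NRDF [5], and the bound $R^{\rm op}_{\rm ZD}(D)\le R^{\rm na}(D)+0.473$ holds even if every codeword must be nonempty.

*Proof.* See Appendix D.

**Remark 1** (Relations to existing results).

1. For $p=1$, Corollary 1 lowers the constant of [1] and [3, Theorem 7] by more than $0.78$ bit for AR sources of every order.
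2. In [5], the dimension in (1) is replaced by the rank $r$ of the optimal test channel. The loop of Section IV has the same refinement, with gap $c_r$.
3. Our codes are in general time-varying, and Lemma 3 asserts their existence without giving an efficient design.

**Example 1.** The table compares the gaps in bits per vector. Its middle row evaluates the lattice bound $\frac p2\log(2\pi eG_p)+1$ of [1] at the normalized second moment of a ball, which no lattice can beat.

| $p$ | 1 | 2 | 3 | 4 | 5 |
|---|---|---|---|---|---|
| Bound (1) | 1.255 | 1.509 | 1.764 | 2.018 | 2.273 |
| Lattice bound, at best | 1.255 | 1.443 | 1.592 | 1.715 | 1.821 |
| Corollary 1 | 0.473 | 0.946 | 1.264 | 1.519 | 1.774 |

The column $p=2$ applies to the unstable source of [1, Example 1]. For large $p$, good lattices still give a smaller gap than Corollary 1.

### B. Lower bounds

**Theorem 2** (Limit of second-moment bounds). Over all scalar sources (2) and all $D>0$,

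$$\sup\{R^{\rm op}_{\rm ZD}(D)-R^{\rm na}(D)\}=\Gamma,\qquad 0.431<\Gamma\le0.473 .$$

The supremum is approached by i.i.d. sources.

*Proof.* See Appendix E.

The example behind $0.431$ has seven ordinary values and two rare, very large ones. A code must either ignore the rare values or reserve a codeword for them, and both choices are costly. That source is not Gaussian. For a Gaussian source we obtain a smaller lower bound from an exact formula.

**Theorem 3** (Gaussian lower bound). For an i.i.d. $N(0;\sigma^2)$ source and $1-\frac2\pi\le D/\sigma^2\le1$,

$$R^{\rm op}_{\rm ZD}(D)=\frac\pi2\Big(1-\frac D{\sigma^2}\Big).$$

In particular, at $D=\sigma^2/(\pi\ln2)$,

$$R^{\rm op}_{\rm ZD}(D)-R^{\rm na}(D)=\frac\pi2-\frac12\log(\pi e\ln2)=0.2880\ldots>\kappa .$$

*Proof.* See Appendix F.

Thus (1) becomes false for $p=1$ if its last term is dropped.

## VI. Conclusions and Future Directions

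Designing the quantizer and the prefix code together lowers the scalar zero-delay gap from $1.254$ to $0.473$ bit. A bound valid for all finite-variance noises cannot gain more than a further $0.042$ bit, and a bound for Gaussian noise cannot go below $0.288$.

We have not found the exact value of $\Gamma$ or of the best Gaussian constant. Theorem 2 shows that any Gaussian constant below $0.431$ must use more than second moments. It would be interesting to know whether memoryless sources are also the worst case within the Gaussian class.

## Appendix A: Proof of Lemma 1

Let $\mathbb E\mathbf x^2\le v$. Write $J^+$ for the least cost of codes without the empty word. Sending nothing costs at most $v$, so $J(\mathbf x)\le\min\{v,J^+\}$. Since $J$ is shift invariant, it suffices to bound this minimum by $\varphi(v)+0.473$.

*Ranked dithered codes.* An SDUSQ with step $\Delta$ maps any fixed input $\alpha$ to $\boldsymbol\beta=\alpha+\mathbf u$, where $\mathbf u$ is uniform on $[-\Delta/2,\Delta/2]$ [14]. Given the dither, $\boldsymbol\beta$ lies in a translate of $\Delta\mathbb Z$. Almost surely, for each $j\ge1$, exactly one point $\beta$ of this translate has $2|\beta|/\Delta\in[j-1,j)$. Give that point length $l_j$.

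The length averaged over the dither is $\Lambda(2|\alpha|/\Delta)$, where $\Lambda(u)=\frac12\int_{u-1}^{u+1}l_{\lfloor|z|\rfloor+1}\,dz$. This function is linear between consecutive integers, with

$$\Lambda(0)=l_1,\qquad\Lambda(j)=\tfrac12(l_j+l_{j+1}),\quad j\ge1. \tag{4}$$

*Step 1: moderate variance.* Put $C(\tau)=\mathbb E(|\mathbf x|-\tau)_+$ and $G=1+v-J^+$. We compare three kinds of code.

First take $l_j=j$. By (4), the average length is $1+|\alpha|/\Delta+(|\alpha|-\Delta/2)_+/\Delta$. Let $\Delta\ge1$, $\eta=1/(2\Delta)$ and $\tau_1=\Delta/2+\eta$. Feed the quantizer $\alpha=x-\operatorname{sgn}(x)\,e(|x|)$, where

$$e(z)=\min\{z,\eta\}+\min\{(z-\tau_1)_+,\eta\},$$

and reproduce by $\boldsymbol\beta$. The expected cost at $|x|=z$ is the average length plus $e(z)^2+\Delta^2/12$. It equals $1+\Delta^2/12$ at $z=0$, and its derivative is $2e(z)$ on each of the four linear pieces of $e$. Hence

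$$J^+\le1+\frac{\Delta^2}{12}+2\int_0^\eta C(\tau)\,d\tau+2\int_{\tau_1}^{\tau_1+\eta}C(\tau)\,d\tau. \tag{5}$$

Second, take two words of length one with points $\tau\pm m$, where $m>0$. The cost is $1+\mathbb E(|\mathbf x-\tau|-m)^2$. Average this over $\pm\tau$, using $\frac12(|x-\tau|+|x+\tau|)=\tau+(|x|-\tau)_+$. We get $J^+\le1+v+(m-\tau)^2-2mC(\tau)$, that is,

$$C(\tau)\le\frac{G+(m-\tau)^2}{2m},\qquad\tau\ge0. \tag{6}$$

Third, take lengths $(2,1,2)$ with points $(-y,0,y)$. The best encoder has cost $1+x^2-2y(|x|-\tau)_+$ at $x$, where $\tau=(y+1/y)/2$. Choosing $y=\tau+\sqrt{\tau^2-1}$ gives

$$C(\tau)\le\tfrac12G\rho(\tau),\qquad\rho(\tau)\triangleq\tau-\sqrt{\tau^2-1},\quad\tau\ge1. \tag{7}$$

In particular, $G\ge0$.

Insert (6) in the first integral of (5) and (7) in the second. The function $\rho$ is convex and $\rho(\tau_1)=1/\Delta$, so the trapezoid rule gives $J^+\le a+bG$, where

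$$a=1+\frac{\Delta^2}{12}+\frac{m^3-(m-\eta)^3}{3m},\qquad b=\frac\eta m+\frac\eta2\Big(\frac1\Delta+\rho(\tau_1+\eta)\Big).$$

Equivalently, $J^+\le(a+b+bv)/(1+b)$. For $(\Delta,m)=(2,1)$ we have $a<1.5261$ and $b<0.3603$. For $(\Delta,m)=(3,2)$ we have $a<2.0564$ and $b<0.1359$. Therefore

$$J^+\le1.387+0.265\,v,\qquad J^+\le1.931+0.120\,v. \tag{8}$$

*Step 2: large variance.* Choose with equal probability between the length sequences

$$(2,2,2,3,4,5,6,\dots)\quad\text{and}\quad(2,2,3,3,3,4,5,\dots).$$

Both have Kraft sum one. By (4), the average length function is

$$\Lambda(u)=\max\Big\{2,\ \frac{7+u}4,\ \frac{5+2u}4,\ \frac{1+3u}4,\ u-1\Big\}\le2+\frac{u^2}{12}.$$

The inequality holds because $u^2-3u+3$, $(u-3)^2$, $u^2-9u+21$ and $(u-6)^2$ are nonnegative.

Quantize $\mathbf x$ itself. As in Golomb codes [15], append $k$ uncoded bits. They identify one of $2^k$ equal parts of the cell, and the decoder outputs its midpoint. Then

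$$J^+\le\min_{\Delta>0}\Big\{k+2+\frac v{3\Delta^2}+\frac{\Delta^2}{12\cdot4^k}\Big\}=k+2+z,\qquad z=\frac{\sqrt v}{3\cdot2^k}.$$

For $v\ge9$, choose $k\ge0$ so that $z\in[1,2]$. Since $z-\log z\le1$ on this interval,

$$J^+-\varphi(v)\le2+z-\log z-\varphi(9)\le3-\varphi(9)<0.459 .$$

*Step 3: all variances.* We have $\varphi(1.888)>1.4153$, $\varphi(3.75)>1.9104$ and $\varphi(9)>2.5419$. For $v\le1.888$, sending nothing suffices, because $v-\varphi(v)<0.4727$.

Use the first bound of (8) on $[1.888,3.75]$ and the second on $[3.75,9]$. An affine function minus $\varphi$ is convex, so only the endpoints need checking. The four differences are below $0.4721$, $0.4704$, $0.4706$ and $0.4691$. Together with Step 2, this gives

$$J^+\le\varphi(v)+0.473\qquad\text{for all }v\ge1.888, \tag{9}$$

and the lemma follows. ∎

## Appendix B: Proof of Lemma 2

Coding the components separately and concatenating the words gives the bound with $r\Gamma$. For the other bound we need a fact about lossless codes.

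*Claim.* Let $P,Q$ be distributions on a countable set, with $\max Q\le2^{-1/2}$. Some prefix code has $\mathbb E_P\,\mathbf l\le\mathbb E_P\log(1/Q)+\frac12$.

We may assume that the right side is finite, so $H(P)$ is finite. Order the letters so that $P_1\ge P_2\ge\cdots$.

Gallager [16, Theorem 2] proved that on a finite alphabet the Huffman length is at most $H(P)+P_1+0.0861$. On a countable alphabet, merge a sufficiently unlikely tail into one letter and resolve it with a Shannon code. This gives length at most $H(P)+P_1+0.087$. Sharper estimates are known [17], but the following cases suffice.

- **$P_1\le0.41$.** Gallager's bound gives length below $H(P)+\frac12$.

- **$0.41<P_1<\frac12$ and $\epsilon\triangleq1-P_1-P_2>\frac16$.** Spend one bit to flag the first letter, and apply Gallager's bound to the others. With $h_b$ the binary entropy, the excess over $H(P)$ is at most
$$1-h_b(P_1)+P_2+0.087(1-P_1)<0.0236+0.4234+0.0514<\tfrac12 .$$

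- **$0.41<P_1<\frac12$ and $\epsilon\le\frac16$.** Give the first two letters lengths one and two. Give the others two bits followed by a Shannon code. The excess over $H(P)$ is at most $2-P_1+\epsilon-H(P_1,P_2,\epsilon)$. Now $P_1\ge(1-\epsilon)/2$ and $H(P_1,P_2,\epsilon)\ge1-\epsilon+\epsilon\log6$. So the excess is at most $\frac12+\epsilon(\frac52-\log6)\le\frac12$.

- **$P_1\ge\frac12$.** Flag the first letter and use a Shannon code for the others. The excess over $\mathbb E_P\log(1/Q)$ is at most
$$2-P_1+P_1\log Q_1+(1-P_1)\log(1-Q_1).$$
This is affine in $P_1$ and at most $\frac12$ at both $P_1=\frac12$ and $P_1=1$.

Since $H(P)\le\mathbb E_P\log(1/Q)$, the claim follows.

*Small components.* If $v_i\le1.5$, reproduce $\mathbf x_i$ by zero. This loses at most $1.5-\varphi(1.5)<\kappa$, so we may assume that all $v_i>1.5$. If $r\le2$, then $0.473r<r\kappa+\frac12$ and we are done. If $r=3$ and some $v_i\le1.6$, reproduce that component by zero and code the others separately. The loss is at most $0.305+0.946<3\kappa+\frac12$.

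*Joint coding.* Put $g_i=v_i/\theta$. In the remaining cases,

$$\prod_i(1+2e^{-6/g_i})\ge\min\{1.13^3,\ 1.11^4\}>\sqrt2. \tag{10}$$

Apply independent unit-step SDUSQs to $a_i\mathbf x_i$, where $a_i^2=(g_i-1)/(12v_i)$. Their outputs satisfy $\mathbb E\boldsymbol\beta_i^2\le g_i/12$. The reproduction $\mathbf y_i=(1-1/g_i)\boldsymbol\beta_i/a_i$ has MSE at most $v_i/g_i=\theta$.

Let $q$ be the product of the $N(0;g_i/12)$ densities. Let $Z$ be its sum over the translate of $\mathbb Z^r$ selected by the dither, and put $Q=q/Z$ on that translate. In coordinate $i$, the two neighbors of any point together have at least $2e^{-6/g_i}$ times its density. Thus (10) gives $\max Q\le2^{-1/2}$.

Also $\mathbb EZ=1$, so $\mathbb E\log Z\le0$, and

$$\mathbb E\Big\{\log\frac1{Q(\boldsymbol\beta)}+\|\mathbf x-\mathbf y\|^2\Big\}\le\sum_i\Big(\tfrac12\log\frac{2\pi e\,g_i}{12}+\theta\Big)=\sum_i\varphi(v_i)+r\kappa .$$

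Fix a dither value at which the conditional expectation is no larger, and apply the claim. ∎

## Appendix C: Proof of Lemma 3

Let $S$ denote the second-moment matrix of the error. The finite pairs $(\mathbb E\,\mathbf l,S)$ attained by finite mixtures of codes form a convex set. Applying Lemma 2 to a large multiple of $\mathbf k$ gives a code with finite expected length and $S\prec\Pi'$, so Slater's condition holds. By Lagrange duality, the infimum of $\mathbb E\,\mathbf l$ subject to $S\preceq\Pi'$ equals

$$\sup_{M\succeq0}\ \inf_{\text{codes}}\{\mathbb E\,\mathbf l+\operatorname{trace}M(S-\Pi')\}. \tag{11}$$

Fix $M$. After a change of coordinates, $\Pi=I$ and $M=\operatorname{diag}(m_1\ge\dots\ge m_d)$. Let $\delta_1\le\dots\le\delta_d\le1$ be the eigenvalues of $\Pi'$. The rank condition gives $\delta_i=1$ for $i>r$.

Apply Lemma 2 to $(\sqrt{m_i}\,\mathbf k_i)_{i\le r}$. Reproduce by zero every coordinate with $i>r$ or $m_i=0$. By (3),

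$$\inf\{\mathbb E\,\mathbf l+\operatorname{trace}MS\}\le c_r+\sum_{i\le r}\varphi(m_i)+\sum_{i>r}m_i\le c_r+\sum_{i=1}^d\Big(\tfrac12\log\frac1{\delta_i}+m_i\delta_i\Big).$$

The two eigenvalue lists are oppositely ordered, so von Neumann's trace inequality gives $\sum_im_i\delta_i\le\operatorname{trace}M\Pi'$. Hence (11) is at most $c_r+\frac12\log(|\Pi|/|\Pi'|)$. ∎

## Appendix D: Proofs of Theorem 1 and Corollary 2

We may assume that $B$ has full column rank, after replacing $\mathbf w_t$ by its orthonormal coordinates in the row space of $B$. The encoder can then compute the noise from the source.

*Reference covariances.* Fix $n\ge s$ and consider the Gaussian source. Put $\boldsymbol\xi_t=(\Sigma_0^{-1/2}\tilde{\mathbf x}_0,\mathbf w_0,\dots,\mathbf w_{t-1})$, so that $\mathbf x_t=F_t\boldsymbol\xi_t$ for fixed matrices $F_t$. Choose kernels admissible in Definition 1 with $I(\mathbf x^n;\mathbf y^n)\le(n+1)R^{\rm na}_{0,n}(D)+1$.

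Let $\Pi_t$ and $\Pi_t'$ be the error covariances of the best affine estimates of $\boldsymbol\xi_t$ from $\mathbf y^{t-1}$ and from $\mathbf y^t$. Then $\Pi_0=I$, and $\Pi_t-\Pi_t'$ is positive semidefinite of rank at most $p$. Since $\mathbf w_t$ is independent of $(\boldsymbol\xi_t,\mathbf y^t)$, we have $\Pi_{t+1}=\operatorname{diag}(\Pi_t',I)$. The Gaussian maximum entropy bound gives

$$\sum_{t=0}^n\tfrac12\log\frac{|\Pi_t|}{|\Pi_t'|}=-\tfrac12\log|\Pi_n'|\le I(\boldsymbol\xi_n;\mathbf y^n)=I(\mathbf x^n;\mathbf y^n). \tag{12}$$

The inequality forces $\Pi_n'\succ0$, and hence $\Pi'_t\succ0$ for all $t$. Because $\mathbf y_t$ is itself a linear estimate of $\mathbf x_t$,

$$\sum_{t=0}^n\operatorname{trace}(F_t\Pi_t'F_t^{\mathsf T})\le(n+1)D. \tag{13}$$

*One block of the actual code.* Suppose that at time $T$ both ends hold an estimate of $\tilde{\mathbf x}_T$ whose error $\mathbf e$ satisfies $\mathbb E\mathbf e\mathbf e^{\mathsf T}\preceq\Sigma_0$. Now let $\boldsymbol\xi_t=(\Sigma_0^{-1/2}\mathbf e,\mathbf w_T,\dots,\mathbf w_{T+t-1})$. Then $\mathbf x_{T+t}-F_t\boldsymbol\xi_t$ is known at both ends.

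Start with $\mathbf k_0=\boldsymbol\xi_0$. At time $T+t$, encode $\mathbf k_t$ by Lemma 3, with the pair $(\Pi_t,\Pi_t')$, $r=p$ and $\epsilon=1/(n+1)$. Then set $\mathbf k_{t+1}=(\mathbf k_t-\tilde{\mathbf k}_t,\mathbf w_{T+t})$. The new noise is centered and independent of the past, so $\mathbb E\mathbf k_{t+1}\mathbf k_{t+1}^{\mathsf T}\preceq\Pi_{t+1}$.

The decoder adds up $\tilde{\mathbf k}_0,\dots,\tilde{\mathbf k}_t$, padded with zeros. This estimates $\boldsymbol\xi_t$ with error $\mathbf k_t-\tilde{\mathbf k}_t$, and so gives $\mathbf x_{T+t}$ without delay, with error $F_t(\mathbf k_t-\tilde{\mathbf k}_t)$. By (12) and (13), the block has total distortion at most $(n+1)D$ and expected length at most $(n+1)(R^{\rm na}_{0,n}(D)+c_p)+2$.

*Joining blocks.* Predict the state at time $T+n+1$ from the last $s$ reproductions. The error has second-moment matrix at most $K(n+1)\Sigma_0$, with $K\ge1$ independent of $n$ and of the block. Lemma 3 with $r=sp$ reduces this to $\Sigma_0$ using $O(\log n)$ bits on average. This word is placed before the first word of the next block.

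The first block starts at time $s-1$, when the encoder has seen a full state, and its initialization has finite cost. We have built a zero-delay code with distortion at most $D$ and rate at most

$$R^{\rm na}_{0,n}(D)+c_p+O\Big(\frac{\log n}n\Big).$$

Taking the limit inferior proves Theorem 1. ∎

*Proof of Corollary 2.* Put $R=R^{\rm na}(D)\ge0.914$ and $\delta=2^{-2R}$. We claim that $J^+\le R+0.473+v\delta$ whenever $\mathbb E\mathbf x^2\le v$. For $v\ge1.888$, this follows from (3) and (9). For smaller $v$, it follows from (8), because $1.387+0.265v\le R+0.473+v\delta$ holds at $v=0$ and at $v=1.888$.

Apply (11) with $d=1$, $\Pi=A^2D+B^2$ and $\Pi'=D=\delta\Pi$, allowing only codes without the empty word. The claim bounds its value by $R+0.473$. The loop of Section IV completes the proof. ∎

## Appendix E: Proof of Theorem 2

*Reduction to one sample.* Consider an i.i.d. source distributed as a centered $\mathbf x$ of variance $v$. Conditioned on the past and on all shared and private randomness, the action at time $t$ is a one-shot code for $\mathbf x_t$. Hence

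$$R^{\rm op}_{\rm ZD}(D)+D\ge J(\mathbf x). \tag{14}$$

If $v\ge\theta$, then $R^{\rm na}(\theta)=\varphi(v)-\theta$, so the gap at $D=\theta$ is at least $J(\mathbf x)-\varphi(v)$. Variances below $\theta$ do not affect $\Gamma$, since there $J(\mathbf x)\le v=\varphi(v)$. With Theorem 1, this identifies the supremum as $\Gamma$. It remains to prove $\Gamma>0.431$.

*The example.* Let $\mathbf b$ take the values $i\sqrt{0.973}$, $i=-3,\dots,3$, with probabilities

$$\tfrac1{50}(1,\ 5,\ 11,\ 16,\ 11,\ 5,\ 1).$$

Its variance is $1.5568$. Let $\mathbf x_\epsilon$ equal $\mathbf b$ with probability $1-\epsilon$, and $\pm\sqrt{0.2632/\epsilon}$ with probability $\epsilon/2$ each. Its variance tends to $1.82$. We show that $\liminf_{\epsilon\to0}J(\mathbf x_\epsilon)\ge1.82$, which gives

$$\Gamma\ge1.82-\varphi(1.82)=0.43106\ldots$$

We may assume that the encoder minimizes $l_j+(x-y_j)^2$, breaking ties in a fixed order. It then splits $\{-3,\dots,3\}$ into intervals. For an interval $I$, let $N(I)$ be 50 times its probability under $\mathbf b$, and let $V(I)$ be $N(I)$ times the conditional variance of $\mathbf b$ on it. Fifty times the cost of the code on $\mathbf b$ is at least

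$$L=\sum_I\big(l_IN(I)+V(I)\big).$$

The table lists all intervals up to reflection, with $V$ rounded down.

| $I$ | $N$ | $V$ | $f_1=N-V$ | $f_2=2N-V$ |
|---|---|---|---|---|
| $\{3\}$ | 1 | 0 | 1 | 2 |
| $\{2\}$ | 5 | 0 | 5 | 10 |
| $\{1\}$ | 11 | 0 | 11 | 22 |
| $[2,3]$ | 6 | 0.81 | 5.19 | 11.19 |
| $[1,2]$ | 16 | 3.34 | 12.66 | 28.66 |
| $[1,3]$ | 17 | 5.95 | 11.05 | 28.05 |
| $\{0\}$ | 16 | 0 | 16 | 32 |
| $[0,1]$ | 27 | 6.34 | 20.66 | 47.66 |
| $[0,2]$ | 32 | 16.75 | 15.25 | 47.25 |
| $[0,3]$ | 33 | 21.93 | 11.07 | 44.07 |
| $[-1,1]$ | 38 | 21.40 | 16.60 | 54.60 |
| $[-1,2]$ | 43 | 38.60 | 4.40 | 47.40 |
| $[-1,3]$ | 44 | 45.88 | −1.88 | 42.12 |
| $[-2,2]$ | 48 | 60.32 | −12.32 | 35.68 |
| $[-2,3]$ | 49 | 68.90 | −19.90 | 29.10 |
| $[-3,3]$ | 50 | 77.84 | −27.84 | 22.16 |

*Case 1: $\sum_I2^{-l_I}<1$.* We claim that $L\ge91$. If no interval has a one-bit word, then $L\ge100$. Otherwise exactly one interval $S$ has a one-bit word, and at most one interval $T$ has a two-bit word. Then

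$$L=150-f_2(S)-f_1(T)+U,\qquad U=\sum_{I\ne S,T}\big((l_I-3)N(I)+V(I)\big)\ge0,$$

where $f_1(T)=0$ if $T$ is absent.

Only pairs with $f_2(S)+f_1(T)>59$ need attention. By the table, this requires that $T$ exists and that $0\in S$, and it leaves four pairs up to reflection. The strict Kraft inequality allows at most one three-bit word among the remaining intervals, which gives the following lower bounds on $U$.

| $S$ | $T$ | $f_2(S)+f_1(T)$ at most | Remaining points | $U$ at least |
|---|---|---|---|---|
| $[0,1]$ | $[-2,-1]$ | 60.32 | $-3,2,3$ | 1.81 |
| $[0,2]$ | $[-2,-1]$ | 59.91 | $-3,3$ | 1 |
| $[-1,1]$ | $\{2\}$ | 59.60 | $-3,-2,3$ | 1.81 |
| $[-1,1]$ | $[2,3]$ | 59.79 | $-3,-2$ | 0.81 |

In each row, $L\ge91$. So the cost on $\mathbf x_\epsilon$ is at least $1.82(1-\epsilon)$.

*Case 2: $\sum_I2^{-l_I}=1$.* We claim that $L\ge77.84$. If some interval has $N(I)\le13$, lengthening its word by one bit leads to Case 1, so $L\ge78$. Otherwise, cuts can occur only next to the point $0$, and there are three possibilities:

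- With one interval, $L=77.84$.
- With two, $L\ge50+5.95+21.93=77.88$.
- With three, the lengths are $1,2,2$ in some order, and $L\ge83$.

In Case 2 the codebook has no further words. If its cost is at most $2$ and $\epsilon\le\frac12$, every reproduction point is within $\sqrt{200}$ of a value of $\mathbf b$. The two rare values then contribute at least $0.2632-O(\sqrt\epsilon)$. The total cost is at least

$$1.5568(1-\epsilon)+0.2632-O(\sqrt\epsilon),$$

which tends to $1.82$. ∎

## Appendix F: Proof of Theorem 3

By scaling, take $\sigma^2=\pi/2$. The density of $\mathbf x$ is then at most $1/\pi$. We show that every one-shot code costs at least $\pi/2$.

- The code with the empty word costs at least the variance $\pi/2$.
- A code whose words all have at least two bits costs at least $2$.
- A code with two one-bit words has no other words. The best two-level Gaussian quantizer is the sign quantizer, with MSE $(1-2/\pi)\sigma^2=\pi/2-1$ [18], [19]. So the cost is at least $\pi/2$.
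- A code with exactly one one-bit word, reproduced by $y$, costs at least
$$2-\mathbb E\big(1-(\mathbf x-y)^2\big)_+\ge2-\frac4{3\pi}>\frac\pi2 .$$

By (14), $R^{\rm op}_{\rm ZD}(D)\ge\pi/2-D$. Time sharing between the empty word and the sign quantizer attains this value for $\pi/2-1\le D\le\pi/2$. Finally, $D=\sigma^2/(\pi\ln2)=\theta$ lies in this range, and subtracting $R^{\rm na}(D)=\frac12\log(\sigma^2/D)$ gives the stated gap. ∎
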